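# Boundary Pieces of ReLU Classifiers: A Short Proof of the Exact Count

Claude

*Autonomous unpublished manuscript*

## Abstract

The decision boundary of a ReLU classifier is the zero set of a difference of two convex piecewise-affine functions. Piwek, Klukowski and Hu showed that its pieces can be read off from one upper convex hull. We give a short, self-contained proof of their theorem for arbitrary real weights, including the degenerate cases. We label each input by the affine functions that attain the maximum there, and the same labels index the cells of the upper hull. In the non-degenerate case, one segment crossing the boundary shows that the edges of the hull suffice. The only geometric tool is the separation of a convex set from an affine subspace. The count of all affine pieces follows from the same labelling.

## 1 Background

Small perturbations of an input can change the prediction of a deep classifier [Goodfellow et al., 2015]. This sensitivity depends on the position of the decision boundary, which norms of the network describe poorly: rescaling the output changes the norm and leaves the boundary in place.

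For this reason, Piwek et al. [2023] proposed measuring a ReLU classifier by the number of affine pieces of its boundary. They encode the network by two finite sets $P,N\subset\mathbb R^{d+1}$. Their main theorem (the two propositions of their Section 3.4) identifies the boundary pieces with the cells of the upper hull of $P\cup N$ that meet both sets. Under a non-degeneracy assumption, the edges joining $P$ to $N$ already describe the whole boundary. Our purpose is to prove both statements with as little machinery as possible.

## 2 Describing the Decision Boundary

### 2.1 Existing Arguments

Zhang et al. [2018, Proposition 6.1] showed that the boundary is contained in a tropical hypersurface, and Piwek et al. [2023] determined which cells of the hypersurface belong to it. Their proof pairs points with hyperplanes in both directions between two copies of $\mathbb R^{d+1}$. They establish six properties of this duality, and use it to translate cells into families of tangent hyperplanes. Their last step is the observation that two maxima agree exactly when each contributes a term attaining the joint maximum. We keep that observation, as (2) below.

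The other route is through polyhedral theory. The duality between a tropical hypersurface and a regular subdivision is classical [Maclagan and Sturmfels, 2015, Proposition 3.1.6; Joswig, 2021, Theorem 1.13]. Brandenburg et al. [2024, Section 4] study decision boundaries through it. The passage to edges can then be obtained from the connectivity of the graph of a polytope [Ziegler, 1995, Lecture 3]. That derivation is brief once the theory of faces and normal fans has been developed.

### 2.2 Contributions

- We prove the theorem of Piwek et al. in full (Propositions 5 and 6), together with the cell correspondence that its statement refers to (Proposition 4). We use no point–hyperplane duality, normal fans, face lattices or polytope graphs.
- We supply three steps that the original proof leaves implicit: every cell of the hull occurs, the dimensions are complementary however many terms tie, and the edges account for the whole boundary.
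- We reduce the count of all affine pieces to the equality case of one inequality (Proposition 10).

The devices we use are standard. Active sets and separation come from convex analysis [Rockafellar, 1970]. Moving a linear objective along a segment is the idea of the parametric simplex method [Gass and Saaty, 1955]. Our contribution is to arrange them into a direct proof.

## 3 Boundary Complexity of ReLU Networks

We retain the notation of Piwek et al. but assume none of their results. Short proofs are given in place, and the remaining two are in the appendix.

### 3.1 Tropical Geometry

Let $d\ge1$. A point $c=(a,b)$ of the *dual space* $\mathbf D=\mathbb R^d\times\mathbb R$ stands for the affine function
$$c(x)=a^\top x+b .$$
For fixed $x$, the evaluation $c\mapsto c(x)$ is a linear functional on $\mathbf D$. The evaluations are exactly the linear functionals that take the value $1$ at $e=(0,\dots,0,1)$.

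The sets $S,P,N\subset\mathbf D$ are always finite and nonempty.

**Definition 1.** Put $\mathcal R(S)(x)=\max_{s\in S}s(x)$. The *active set* of $S$ at $x$ is
$$S_x=\{s\in S : s(x)=\mathcal R(S)(x)\}.$$

Write $\mathcal C(S)$ for the convex hull. A *face* of $\mathcal C(S)$ is the set of maximizers of a linear functional, possibly zero. A convex combination is a maximizer exactly when all its terms of positive weight are. Hence every face is the convex hull of the points of $S$ that it contains.

We need one standard fact.

> **Separation.** If an affine subspace $L$ is disjoint from a nonempty compact convex set $Q$, then some linear functional is constant on $L$ and strictly smaller on $Q$.

To see this, take a closest pair $l\in L$, $q\in Q$, and put $v=l-q\neq0$. By minimality, $v$ is orthogonal to $L$, and $v^\top c\le v^\top q<v^\top l$ for all $c\in Q$.

### 3.2 ReLU Networks in the Dual Space

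Write $\oplus$ for the Minkowski sum. The next statement connects the theorem to networks. It is the construction of Zhang et al. [2018] and Piwek et al. [2023], carried out one operation at a time.

**Proposition 2.** *Every scalar ReLU network equals $\mathcal R(P)-\mathcal R(N)$ for a pair $(P,N)$ computed explicitly from its weights.*

*Proof.* An affine function $c$ is represented by $(\{c\},\{0\})$. The map $\mathcal R$ turns unions into maxima and Minkowski sums into sums. So if $(P,N)$ represents $f$, $(P',N')$ represents $f'$, and $\alpha\ge0$, then
$$(P\oplus P',N\oplus N'),\qquad(\alpha P,\alpha N),\qquad(N,P),\qquad(P\cup N,N)$$
represent $f+f'$, $\alpha f$, $-f$ and $\max\{f,0\}$, respectively. Every network is built from affine functions by these four operations. ∎

### 3.3 Tropical Hypersurfaces

**Definition 3.** The *cells* of the tessellation $\mathcal T(S)$ are the classes of points $x\in\mathbb R^d$ that have the same active set $S_x$. The *upper hull* is
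$$\mathcal U(S)=\{c\in\mathcal C(S): c+te\notin\mathcal C(S)\text{ for all }t>0\}.$$
Its *cells* are the faces of $\mathcal C(S)$ contained in it. In either case, a *$k$-cell* is a cell whose affine span has dimension $k$.

**Proposition 4.** *For a cell $\sigma$ of $\mathcal T(S)$ and any $x\in\sigma$, put $\sigma'=\mathcal C(S_x)$. Then $\sigma\mapsto\sigma'$ is a bijection from the $k$-cells of $\mathcal T(S)$ onto the $(d-k)$-cells of $\mathcal U(S)$, and*
$$\sigma'\cap S=S_x. \tag{1}$$

We call $\sigma$ and $\sigma'$ *dual*. This is the correspondence of Piwek et al., since $\sigma'$ is the set in which the tangent hyperplane $\{c:c(x)=\mathcal R(S)(x)\}$ touches $\mathcal U(S)$.

### 3.4 Decision Boundary

Let $F=\mathcal R(P)$, $G=\mathcal R(N)$, $S=P\cup N$, and
$$D=\{x\in\mathbb R^d:F(x)=G(x)\}.$$
Since $\mathcal R(S)=\max\{F,G\}$, the set $S_x$ meets $P$ exactly when $F(x)\ge G(x)$. It meets $N$ exactly when $G(x)\ge F(x)$. Therefore
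$$x\in D\iff S_x\text{ meets both }P\text{ and }N. \tag{2}$$

The next two propositions form the main theorem. Call an edge of $\mathcal U(S)$ *mixed* if one of its ends is in $P$ and the other is in $N$.

**Proposition 5** (non-degenerate case). *Suppose that $P\cap\mathcal U(N)=\emptyset$ and $N\cap\mathcal U(P)=\emptyset$. Then a $(d-1)$-cell of $\mathcal T(P\cup N)$ lies in $D$ if and only if its dual edge is mixed, and $D$ is the union of the closures of these cells.*

The idea of the proof is that $F-G$ takes both signs near each of its zeros. A generic segment from one sign to the other must cross $D$, and it avoids every cell of dimension at most $d-2$.

**Proposition 6** (general case). *For arbitrary $P$ and $N$, the set $D$ is the union of exactly those cells of $\mathcal T(P\cup N)$ whose dual cells contain a point of $P$ and a point of $N$.*

*Proof.* Let $x$ lie in the cell $\sigma$. By (1), $\sigma'$ meets both $P$ and $N$ if and only if $S_x$ does. By (2), this holds if and only if $x\in D$. ∎

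Thus, for every $k$, the number of $k$-cells in $D$ equals the number of $(d-k)$-cells of $\mathcal U(P\cup N)$ that meet both sets.

**Example 7.** Let $d=2$ and $N=\{0\}$, so that $G=0$.

For $F=\max\{x_1,x_2\}$, the upper hull is a triangle with two mixed edges. These are dual to the two open negative half-axes. The origin also lies in $D$, and it is dual to the triangle itself. So the union in Proposition 5 must be taken over closed cells, and the original statement has to be read in the same way.

For $F=\max\{\pm x_1,\pm x_2\}$, the upper hull is a square with the point of $N$ at its center. The hypothesis of Proposition 5 fails and there is no mixed edge. Proposition 6 still applies and gives $D=\{0\}$.

**Remark 8.** The proof of Proposition 5 uses its hypothesis only to obtain
$$P_x\not\subset\mathcal C(N_x)\quad\text{and}\quad N_x\not\subset\mathcal C(P_x)\qquad\text{for all }x\in D. \tag{3}$$
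Near $x$ we have $F=\mathcal R(P_x)$ and $G=\mathcal R(N_x)$, so either inclusion would prevent $F-G$ from taking both signs there. The conclusion therefore holds for *every* representation of a function that takes both signs in each neighborhood of each zero. An example is $\max\{0,x\}-\max\{0,-x\}$, where $P$ and $N$ share a point.

### 3.5 Affine Pieces

As in Piwek et al., the *cells* of $\mathcal R(P)-\mathcal R(N)$ are the classes of points that have the same pair $(P_x,N_x)$. The $d$-cells are its *affine pieces*.

**Corollary 9.** *The affine pieces of $\mathcal R(P)-\mathcal R(N)$ are in bijection with the vertices of $\mathcal U(P\oplus N)$.*

This is the case $k=d$ of the next statement. For the underlying passage from $F-G$ to $F+G$, see also Montúfar et al. [2022, Section 2].

**Proposition 10.** *The cells of $\mathcal R(P)-\mathcal R(N)$ are the cells of $\mathcal T(P\oplus N)$. Hence its $k$-cells are in bijection with the $(d-k)$-cells of $\mathcal U(P\oplus N)$.*

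*Proof.* For $p\in P$ and $n\in N$ we have $(p+n)(x)\le F(x)+G(x)$, with equality exactly when both points are active. That is,
$$p+n\in(P\oplus N)_x\iff(p,n)\in P_x\times N_x .$$
Since $P_x$ and $N_x$ are nonempty, the labels $(P\oplus N)_x$ and $(P_x,N_x)$ determine each other. Now apply Proposition 4. ∎

## 4 Discussion

The simplification comes from treating an input as a linear functional on the dual space. A cell of the tessellation and its dual then carry the same label, so incidences never have to be translated from one space to the other. In particular, the general case needs no comparison between the cells of the three hulls $\mathcal U(P)$, $\mathcal U(N)$ and $\mathcal U(P\cup N)$. The count of affine pieces needs no Minkowski sums of tangent hyperplanes.

**Limitations and extensions.** (1) The counting formulas are those of Piwek et al., and we do not make them cheaper to evaluate. (2) As in their work, the objects counted are cells of a given representation $(P,N)$. Adjacent cells are counted separately even if they lie in one flat part of the boundary. (3) Only Proposition 2 refers to ReLU, so the other results apply to any model given as a difference of two finite maxima of affine functions.

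## Appendix

### Proof of Proposition 4

1. *The map is well defined and injective.* The set $\sigma'=\mathcal C(S_x)$ is the face on which evaluation at $x$ is largest. This gives (1), so $\sigma'$ determines $\sigma$. Adding $te$ to a point raises its value at $x$ by $t$, so $\sigma'\subset\mathcal U(S)$.

2. *The dimensions are complementary.* Write $S_x=\{(a_0,b_0),\dots,(a_j,b_j)\}$, and let $r$ be the rank of the vectors $a_i-a_0$. The cell $\sigma$ consists of the points $y$ that satisfy $(a_i-a_0)^\top(y-x)=0$ for all $i$, together with finitely many strict inequalities that hold at $x$. So $\dim\sigma=d-r$. On $\sigma'$, the last coordinate $b=\mathcal R(S)(x)-a^\top x$ is an affine function of $a$. So $\dim\sigma'=r$.

3. *The map is onto.* Let $K$ be a cell of $\mathcal U(S)$, let $L$ be its affine span, and let $m$ be the average of the points of $K\cap S$. We claim that $L$ is disjoint from
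$$Q=\mathcal C\big((S\setminus K)\cup\{m-e\}\big).$$
Suppose that $q\in L\cap Q$, and let $t$ be the weight of $m-e$ in a convex combination giving $q$. The functional defining the face $K$ is constant on $L$ and strictly smaller on $S\setminus K$, so $t>0$. Replacing $m-e$ by $m$ shows that $q+te\in\mathcal C(S)$.

   Since $m$ is interior to $K$ within $L$, the point $c=(1-\delta)m+\delta q$ lies in $K$ for small $\delta>0$. But $c+\delta te=(1-\delta)m+\delta(q+te)$ lies in $\mathcal C(S)$. This contradicts $K\subset\mathcal U(S)$ and proves the claim.

   Separation now gives a linear functional that is constant on $L$ and strictly smaller on $Q$. It is smaller at $m-e$ than at $m$, so it is positive at $e$. After positive rescaling, it is evaluation at some $x$. Then $S_x=K\cap S$, and so $K=\mathcal C(S_x)$. ∎

### Proof of Proposition 5

By Proposition 4, $\mathcal C(N_x)\subset\mathcal U(N)$ and $\mathcal C(P_x)\subset\mathcal U(P)$. Active sets are nonempty, so the hypothesis gives (3). Note also that $P_x=S_x\cap P$ and $N_x=S_x\cap N$ whenever $x\in D$.

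1. *A cell of dimension at least $d-1$ meets $D$ only if it is dual to a mixed edge.* Let $x\in D$ lie in such a cell. Then $\mathcal C(S_x)$ is a point or a segment, with its ends in $S_x$. By (3), the ends are neither all in $N$ nor all in $P$. So $\mathcal C(S_x)$ is a mixed edge.

   Conversely, the cell dual to a mixed edge lies in $D$ by (1) and (2). Its closure does too, because $D$ is closed.

2. *Every open ball $B$ around a point $x\in D$ contains both signs of $F-G$.* By (3), choose $p\in P_x\setminus\mathcal C(N_x)$. Separation gives a linear functional $\lambda$ with $\lambda(p)>\lambda(n)$ for all $n\in N_x$. Evaluation at $x$ is constant on $S_x$, so after subtracting a multiple of it we may assume that $\lambda(a,b)=a^\top v$ for some $v\in\mathbb R^d$. For every $n\in N$,
$$(p-n)(x+\varepsilon v)=(p-n)(x)+\varepsilon\lambda(p-n).$$
If $n\notin N_x$, the first term on the right is positive. If $n\in N_x$, it vanishes and $\lambda(p-n)>0$. So $F>G$ at $u=x+\varepsilon v\in B$ for small $\varepsilon>0$. By symmetry, the open set $B\cap\{F<G\}$ is nonempty.

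3. *The ball $B$ meets a cell dual to a mixed edge.* For each cell $\tau$ of dimension at most $d-2$, the affine span of $\tau\cup\{u\}$ is a proper affine subspace of $\mathbb R^d$. Choose $w\in B\cap\{F<G\}$ outside these finitely many subspaces.

   By the intermediate value theorem, the segment from $u$ to $w$ contains a point $z\in D$, and $z\ne u$. Since $w$ is on the line through $u$ and $z$, the point $z$ lies in no such $\tau$. By step 1, its cell is dual to a mixed edge.

The ball $B$ was arbitrary and there are finitely many cells. Hence every $x\in D$ lies in the closure of a cell dual to a mixed edge. Together with step 1, this proves the proposition. ∎
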